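# Generalized Monotonicity of the Marginal of an Operator: A Prékopa–Borell Theorem without a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a multivalued operator of two variables $(x,y)$, with $y$ in a separable Hilbert space. We eliminate $y$ by averaging over the steady states of the dynamics that $F$ induces on $y$, in the presence of an additive noise whose covariance has finite trace $\tau>0$. We prove that the resulting marginal $\bar F$ is pseudomonotone when the monotonicity index of $F$ satisfies $m(F)\ge -1/\tau$, and that $m(\bar F)\ge m(F)/(1+\tau m(F))$ when $m(F)>-1/\tau$. For continuous operators in finite dimension, the condition is necessary and the bound is exact, once all restrictions to convex bodies are considered. For gradients and unit covariance, the bound is the Prékopa–Borell theorem on marginal densities, the functional form of the Brunn–Minkowski theorem.

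**Mathematics Subject Classifications (2020).** 47H04, 47H05, 26B25, 52A40, 60J60.

**Key words:** generalized monotonicity, monotonicity index, $k$-monotone operators, marginals, Brunn–Minkowski theorem, nonreversible diffusions.

## 1. Introduction

Consider a linear space $E$ in duality with $E'$, and a multivalued operator $F$ from a subset of $E$ to $E'$. A *pair* of $F$ is a point of $\mathbb R^2$ of the form

$$(a_0,a_1)=\big(\langle z_0^*,z_1-z_0\rangle,\ \langle z_1^*,z_0-z_1\rangle\big),\qquad z_i^*\in F(z_i).$$

The operator is

- *monotone* if every pair satisfies $a_0+a_1\le0$;
- *pseudomonotone* if $a_0>0$ implies $a_1<0$;
- *quasimonotone* if $a_0>0$ implies $a_1\le0$;
- *$k$-monotone*, for $k\in\mathbb R$, if $a_0>0$ implies $a_1<0$ and $1/a_0+1/a_1\ge k$.

The last notion is due to Crouzeix and Hassouni [7, Theorem 3.1]. Their *monotonicity index* $m(F)\in[-\infty,+\infty]$ is the supremum of the $k$ for which $F$ is $k$-monotone. It extends the convexity index of Debreu and Koopmans [9] and of Crouzeix and Lindberg [8].

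The main theorem of [7] shows that $1/m$ is additive on quasimonotone separable products, so that it behaves like a dimension. For gradients, much more is true. By the theorem of Prékopa [16], Borell [2] and Brascamp and Lieb [3], integrating $d$ variables out of a density $e^{-f}$ costs at most $d$ on this scale, whether or not $f$ is separable. This theorem contains the Brunn–Minkowski inequality, and it is a principal source of generalized convex functions in stochastic programming and in economics. It has had no counterpart for operators, as far as we know, and indeed an operator which is not a gradient provides no density to integrate.

We show that the potential is not needed. Write $F=(U,V)$ according to the variables $(x,y)$, and suppose for the moment that $F$ is singlevalued. Freeze $x$ and let $y$ follow

$$dy_t=-V(x,y_t)\,dt+\sqrt2\,d\beta_t, \tag{1.1}$$

where $\beta$ is a Brownian motion with covariance $\Sigma$. The process is reflected at the boundary of the domain. The *marginal* $\bar F(x)$ is the mean of $U$ in a steady state, with the reaction of the boundary included. When $F=\nabla f$ and $\Sigma=I$, this construction gives the gradient of $-\log\int e^{-f}dy$. In general the steady state has no explicit form, and $\bar F$ has no potential.

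Set $\tau=\operatorname{tr}\Sigma$. Our main result, Theorem 4.2, states that $\bar F$ is pseudomonotone if $m(F)\ge-1/\tau$, and that

$$m(\bar F)\ge\frac{m(F)}{1+\tau\,m(F)}\qquad\text{if } m(F)>-\frac1\tau . \tag{1.2}$$

The right-hand side is read as $1/\tau$ when $m(F)=+\infty$. Thus the noise counts as one more factor of a separable product, with index $1/\tau$. The operator may be multivalued and discontinuous, the noise may be degenerate, and $y$ may range over a separable Hilbert space. We require $0<\tau<\infty$ and one moment condition on the steady states. For continuous operators in finite dimension, Theorem 5.2 gives the converse: the marginals of the restrictions of $F$ to convex bodies are all quasimonotone only if $m(F)\ge-1/\tau$, and the bound (1.2) is the infimum of their indices.

The closest earlier results concern densities; see [2, 3, 16], and [5] for recent developments. On the side of operators, the recent paper [11] treats separable products under a different monotonicity notion. The averaged drift itself is classical [15], and a related mean force replaces the free energy of a nonreversible diffusion in [13].

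Our proof borrows three ideas. A Poisson equation on the fibre is used in the local proofs of the classical theorem by Cordero-Erausquin [4] and Nguyen [14]. Doubling of variables comes from the theory of viscosity solutions [6]. The term $\tau(s_0-s_1)^2$ below is the cost of coupling two diffusions run at different speeds, as in the space-time Wasserstein estimates of Bakry, Gentil and Ledoux [1] and of Kuwada [12], who allows nongradient drifts. For regular coefficients, such a coupling with constant speeds would suffice when $m(F)\ge0$. When $m(F)<0$, the appropriate speeds depend on the two points being compared. Proposition 4.1 overcomes this by producing two points which work for all speeds at once.

Section 2 recalls the results on gradients and on separable products. Marginals are defined in Section 3. Section 4 proves the sufficient condition and Section 5 the necessary one. Section 6 gives two consequences.

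## 2. Gradients and Separable Products

The convexity index of a function $f$ on a convex set is

$$c(f)=\sup\,[\,k\ne0:\ k\exp(-kf)\text{ is concave}\,].$$

For $f$ of class $C^1$, one has $m(\nabla f)=c(f)$; see [7, Sections 2 and 3].

By a *convex body* we mean a compact convex set with nonempty interior. Let $C\subset\mathbb R^n\times\mathbb R^d$ be a convex body with sections $C_x$, and let $f$ be continuous on $C$. For $x$ interior to the projection of $C$, put

$$\bar f(x)=-\log\int_{C_x}e^{-f(x,y)}\,dy .$$

The Prékopa–Borell theorem [2, 3, 16] asserts that $\bar f$ is quasiconvex if $c(f)\ge-1/d$, and that

$$c(\bar f)\ge\frac{c(f)}{1+d\,c(f)}\qquad\text{if }c(f)>-\frac1d. \tag{2.1}$$

The case $f=0$ is Brunn's theorem: $\operatorname{vol}(C_x)^{1/d}$ is concave. We shall not use (2.1).

Next, let $F=(F_1,\dots,F_p)$, $p\ge2$, be a separable product of nonnull operators with nonempty values, defined on open convex sets. Use the conventions $1/0=+\infty$ and $1/(\pm\infty)=0$. By [7, Theorem 5.2], $F$ is quasimonotone if and only if either all the factors are monotone, or exactly one is not and $\sum_i1/m(F_i)\le0$. In both cases,

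$$\frac1{m(F)}=\frac1{m(F_1)}+\dots+\frac1{m(F_p)}. \tag{2.2}$$

This result is needed only for Corollary 6.1.

## 3. $k$-Monotone Operators and Their Marginals

For $k\in\mathbb R$, define

$$Q_k=\{a\in\mathbb R^2:\ a_0\le0,\ a_1\le0\}\cup\{a\in\mathbb R^2:\ a_0a_1<0,\ a_0+a_1\le k\,a_0a_1\}.$$

An operator is $k$-monotone exactly when its pairs lie in $Q_k$. We extend this to $k=+\infty$ by taking for $Q_{+\infty}$ the nonpositive quadrant. Since $Q_k=\bigcap_{r<k}Q_r$, an operator $F$ is $k$-monotone if and only if $k\le m(F)$.

Let $S=[0,\infty)^2\setminus\{0\}$. For $a\in\mathbb R^2$ and $s\in S$, write

$$a[s]=a_0s_0^2+a_1s_1^2 .$$

**LEMMA 3.1.** (i) *Let $0<k\le+\infty$ and $N=1/k$. Then $a\in Q_k$ if and only if $a[s]\le N(s_0-s_1)^2$ for all $s\in S$.*

(ii) *$a\in Q_0$ if and only if $a_0+a_1\le0$.*

(iii) *Let $k<0$ and $M=-1/k$. Then $a\in Q_k$ if and only if $a[s]\le-M(s_0-s_1)^2$ for some $s\in S$. Moreover, $a\notin Q_k$ if and only if*

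$$M+a_0>0,\qquad M+a_1>0,\qquad (M+a_0)(M+a_1)>M^2. \tag{3.1}$$

*In particular, every $Q_k$ is closed.*

*Proof.* Assertion (ii) and the case $k=+\infty$ are immediate. For $\mu>0$, the form $b_0s_0^2+b_1s_1^2-2\mu s_0s_1$ is nonnegative on $S$ if and only if $b_0,b_1>0$ and $b_0b_1\ge\mu^2$. It is positive on $S$ if and only if, in addition, $b_0b_1>\mu^2$.

The condition on $s$ in (i) therefore means

$$N-a_0>0,\qquad N-a_1>0,\qquad (N-a_0)(N-a_1)\ge N^2, \tag{3.2}$$

and the negation of the condition on $s$ in (iii) means (3.1).

If both $a_i$ are nonpositive, (3.2) holds and (3.1) fails. If one is positive and the other nonnegative, (3.2) fails and (3.1) holds. If $a_0a_1<0$, then (3.2) reduces to $a_0+a_1\le ka_0a_1$, and (3.1) reduces to $a_0+a_1>ka_0a_1$. □

From now on, $X$ is a linear space in duality with $X'$, and $Y$ is a separable real Hilbert space. We fix a symmetric nonnegative operator $\Sigma$ on $Y$ with

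$$0<\tau=\operatorname{tr}\Sigma<\infty .$$

A *test function* is a function $\varphi(y)=\psi(Py)$, where $P$ is an orthogonal projection of finite rank and $\psi$ is smooth and bounded together with its first and second derivatives.

A *balanced system* consists of a finite measure space $(\Omega,\pi)$, a measurable partition $\Omega=B\cup W$ with $\pi(B)=1$, and measurable maps $y,v:\Omega\to Y$ such that

$$\int_\Omega|v|\,(1+|y|)\,d\pi<\infty \tag{3.3}$$

and, for every test function $\varphi$,

$$\int_\Omega\langle v,\nabla\varphi(y)\rangle\,d\pi=\int_B\operatorname{tr}\big(\Sigma\nabla^2\varphi(y)\big)\,d\pi . \tag{3.4}$$

The *bulk* $B$ carries the stationary distribution. The *wall* $W$, which may be empty, carries the reflection. Identity (3.4) is what Itô's formula gives for a stationary reflected solution of (1.1) satisfying (3.3); it is a version of the basic adjoint relation of [10]. Taking it as the definition frees us from any assumption of well-posedness or ergodicity.

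If the map $y$ is bounded, then

$$\int_\Omega v\,d\pi=0,\qquad\int_\Omega\langle v,y\rangle\,d\pi=\tau . \tag{3.5}$$

Indeed, apply (3.4) to linear functions and to $|Py|^2/2$, cut off outside a large ball, and let $P$ increase to the identity.

Let $C\subset X\times Y$ be convex, and denote its normal cone at $z$ by

$$N_C(z)=\{z^*\in X'\times Y:\ \langle z^*,z'-z\rangle\le0\text{ for all }z'\in C\}.$$

**DEFINITION 3.2.** Let $F$ be a multivalued operator from $C$ to $X'\times Y$. Its *marginal* $\bar F$ is the operator from $X$ to $X'$ defined as follows. We have $x^*\in\bar F(x)$ if there are a balanced system and a map $u:\Omega\to X'$ such that

(a) $(x,y)\in C$ on $\Omega$;

(b) $(u,v)\in F(x,y)$ on $B$, and $(u,v)\in N_C(x,y)$ on $W$;

(c) for every $e\in X$, the function $\langle u,e\rangle$ is integrable and $\int_\Omega\langle u,e\rangle\,d\pi=\langle x^*,e\rangle$.

Every steady state contributes to $\bar F(x)$. In general this set can be empty, for instance when the drift sends $y$ to infinity. Compactness rules this out.

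**PROPOSITION 3.3.** *Let $X=\mathbb R^n$ and $Y=\mathbb R^d$. Suppose that $C$ is a convex body and that $F$ has nonempty values and a compact graph. Then $\bar F(x)\ne\emptyset$ for every $x$ interior to the projection of $C$.*

*Proof.* There is a point $(x,y_0)$ which is the centre of a ball of some radius $r>0$ contained in $C$. Hence

$$\langle v,y-y_0\rangle\ge r\,|(u,v)|\qquad\text{for }(u,v)\in N_C(x,y). \tag{3.6}$$

Let $B$ be the set of triples $(y,u,v)$ with $y\in C_x$ and $(u,v)\in F(x,y)$. Let $W$ be the set of those with $y\in C_x$, $(u,v)\in N_C(x,y)$ and $|v|=1$. Both sets are compact, the second by (3.6). On their disjoint union $\Omega$, each test function defines a continuous function

$$\Lambda\varphi=\mathbf 1_B\operatorname{tr}\big(\Sigma\nabla^2\varphi(y)\big)-\langle v,\nabla\varphi(y)\rangle .$$

We claim that no $\Lambda\varphi$ is negative everywhere. Let $y$ minimize $\varphi$ on $C_x$. If $y$ is interior to $C_x$, then $\Lambda\varphi\ge0$ at the points of $B$ above $y$. Otherwise, $-\nabla\varphi(y)$ is normal to $C_x$ at $y$, so some unit normal $v$ satisfies $\langle v,\nabla\varphi(y)\rangle\le0$. Since $\{x\}\times Y$ meets the interior of $C$, there is $u$ with $(u,v)\in N_C(x,y)$ [17, Corollary 23.8.1]. Then $\Lambda\varphi\ge0$ at this point of $W$.

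Separate the linear space of the functions $\Lambda\varphi$ from the open cone of negative continuous functions. We obtain a nonzero positive measure $\pi$ on $\Omega$ which annihilates every $\Lambda\varphi$. Taking $\varphi=|y-y_0|^2/2$ near $C_x$ and using (3.6), we see that $\pi(B)>0$. After normalization, $\pi$ defines a balanced system, and $\int u\,d\pi\in\bar F(x)$. □

**EXAMPLES.** (1) In the setting of (2.1), let $f$ and the boundary of $C$ be of class $C^1$, and take $F=\nabla f$, $\Sigma=I$. Let $B=C_x$ and let $W$ be a copy of its boundary. Give them the density $e^{\bar f(x)-f(x,y)}$ with respect to volume and to surface area, respectively. Take $(u,v)=\nabla f$ on $B$, and take on $W$ the outer normal to $C$ with $|v|=1$. Then (3.4) is the divergence theorem, and differentiation of the integral defining $\bar f$ gives $\int u\,d\pi=\nabla\bar f(x)$. Thus $\nabla\bar f(x)\in\bar F(x)$, and (1.2) yields (2.1).

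(2) Let $F=0$ on the cone $\{(t,y)\in\mathbb R\times\mathbb R^d:\ t>0,\ |y|\le t\}$. On the wall, $u=-|v|=-\langle v,y\rangle/t$. By (3.5), $\bar F(t)=-\tau/t$. This is the operator $G_k(t)=1/(kt)$ with $k=-1/\tau$, which serves in [7] to define $k$-monotonicity.

(3) Even a gradient can have a marginal without a potential. Let $x$ range over the positive definite $d\times d$ matrices, and let $F$ be the gradient of the convex function $\langle x^{-1}y,y\rangle/2$. Then (1.1) is an Ornstein–Uhlenbeck equation. Its steady state is Gaussian, with covariance $\Gamma$ given by $x^{-1}\Gamma+\Gamma x^{-1}=2\Sigma$. Therefore $\bar F(x)=-Z$, where $Z=x^{-1}\Gamma x^{-1}/2$ solves

$$xZ+Zx=\Sigma .$$

For $\Sigma=I$, this is the gradient of $-\frac12\log\det x$. In general, with $J_xh=xh+hx$, the derivative of $\bar F$ is $J_x^{-1}J_Z$. It is symmetric only if $J_x$ and $J_Z$ commute, which happens only if $x$ commutes with $Z$, hence with $\Sigma$. So $\bar F$ is not a gradient unless $\Sigma$ is a multiple of the identity.

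## 4. The Sufficient Condition

The next proposition reduces an inequality between two means to an inequality at two points. It involves neither convexity nor monotonicity.

**PROPOSITION 4.1.** *For $i=0,1$, consider a balanced system $(\Omega_i=B_i\cup W_i,\pi_i,y_i,v_i)$, an integrable function $h_i:\Omega_i\to\mathbb R$, and a number $c_i<\int h_i\,d\pi_i$. Define $a=(a_0,a_1)$ on $\Omega_0\times\Omega_1$ by*

$$a_i(\omega_0,\omega_1)=h_i(\omega_i)+\big\langle v_i(\omega_i),\,y_{1-i}(\omega_{1-i})-y_i(\omega_i)\big\rangle .$$

*Assume that $a_i(\omega_0,\omega_1)\le0$ whenever $\omega_i\in W_i$. Then there is $(\omega_0,\omega_1)\in B_0\times B_1$ at which*

$$c[s]<a[s]+\tau(s_0-s_1)^2\qquad\text{for all }s\in S. \tag{4.1}$$

*Proof.* (i) *Truncation.* Fix $M>\max(0,\tau-c_0,\tau-c_1)$. Given $0<\delta\le R$ and an orthogonal projection $P$ of finite rank $n\ge1$, put

$$\tilde h_i=\begin{cases}h_i-2R\,|v_i-Pv_i|-2\delta|v_i|&\text{where }|y_i|\le R,\\[2pt] -5R\,|v_i|-M&\text{where }|y_i|>R.\end{cases}$$

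By (3.3), the integral of $|h_i|+5R|v_i|+M$ over $\{|y_i|>R\}$ tends to $0$ as $R\to\infty$. Also, $\int|v_i-Pv_i|\,d\pi_i$ tends to $0$ as $P$ increases to the identity. We may therefore choose first $R$, then $P$ and $\delta$, and finally $\lambda>0$, so that

$$\gamma_i:=\frac{\int\tilde h_i\,d\pi_i-M\lambda}{1+\lambda}>c_i,\qquad i=0,1 .$$

Identify the range of $P$ with $\mathbb R^n$, and let $\Sigma_n$ be the restriction of $P\Sigma P$ to it. Then $\operatorname{tr}\Sigma_n\le\tau$.

(ii) *Smoothing on a torus.* Let $\mathbb T=\mathbb R^n/(10R\,\mathbb Z)^n$, with its uniform probability measure $d\zeta$. Choose a smooth function $\kappa\ge0$ on $\mathbb T$, with integral $1$, supported in the ball of radius $\delta$ about $0$. Define smooth functions on $\mathbb T$ by

$$\rho_i(\zeta)=\lambda+\int_{B_i}\kappa(\zeta-Py_i)\,d\pi_i,\qquad j_i(\zeta)=\int_{\Omega_i}Pv_i\;\kappa(\zeta-Py_i)\,d\pi_i,$$

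$$H_i(\zeta)=-M\lambda+\int_{\Omega_i}\tilde h_i\;\kappa(\zeta-Py_i)\,d\pi_i .$$

Then $\rho_i>0$ and $\int(H_i-\gamma_i\rho_i)\,d\zeta=0$.

For $\psi\in C^\infty(\mathbb T)$, the function $\varphi(y)=\int\psi(\zeta)\kappa(\zeta-Py)\,d\zeta$ is a test function. Since $\nabla^2\psi$ has zero mean on $\mathbb T$, identity (3.4) gives

$$\int\langle j_i,\nabla\psi\rangle\,d\zeta=\int\rho_i\operatorname{tr}(\Sigma_n\nabla^2\psi)\,d\zeta . \tag{4.2}$$

Choose $\varepsilon>0$ so that

$$\varepsilon\big(n+5R\max_{\mathbb T}|\nabla\log\rho_i|\big)\le\gamma_i-c_i,\qquad i=0,1, \tag{4.3}$$

and set

$$L_i\psi=\operatorname{tr}\big((\Sigma_n+\varepsilon I)\nabla^2\psi\big)-\frac{\langle j_i-\varepsilon\nabla\rho_i,\nabla\psi\rangle}{\rho_i}.$$

By (4.2) and an integration by parts, $\int\rho_iL_i\psi\,d\zeta=0$ for all $\psi$.

The operator $L_i$ is elliptic with smooth coefficients. It has Fredholm index zero, being a lower order perturbation of a symmetric elliptic operator. Its kernel consists of the constants, by the strong maximum principle. Its range in $C^\infty(\mathbb T)$ thus has codimension one, and so consists of all the functions orthogonal to $\rho_i$. Hence there is $w_i\in C^\infty(\mathbb T)$ such that

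$$L_iw_i=\frac{H_i}{\rho_i}-\gamma_i . \tag{4.4}$$

(iii) *Doubling of variables.* Let $\theta$ be a smooth, concave, nondecreasing function on $[0,\infty)$, with $\theta(t)=t$ for $t\le8$ and $\theta$ constant for $t\ge12$. The function $R^2\theta(|\xi|^2/2R^2)$ is constant near the boundary of the cube $[-5R,5R]^n$. It therefore defines a smooth function $\Phi$ on $\mathbb T$, which satisfies

$$|\nabla\Phi|\le5R,\qquad\nabla^2\Phi\le I,\qquad\nabla\Phi(\xi)=\xi\quad\text{if }|\xi|\le4R. \tag{4.5}$$

Let $(\zeta_0,\zeta_1)$ minimize $w_0(\zeta_0)+w_1(\zeta_1)+\Phi(\zeta_1-\zeta_0)$ on $\mathbb T\times\mathbb T$. Put

$$p_0=\nabla\Phi(\zeta_1-\zeta_0),\qquad p_1=-p_0,\qquad\alpha_i=\frac{H_i(\zeta_i)+\langle j_i(\zeta_i),p_i\rangle}{\rho_i(\zeta_i)} .$$

The first order conditions read $\nabla w_i(\zeta_i)=p_i$. By (4.3), (4.4) and (4.5),

$$\operatorname{tr}\big((\Sigma_n+\varepsilon I)\nabla^2w_i(\zeta_i)\big)=\alpha_i-\gamma_i-\varepsilon\langle\nabla\log\rho_i(\zeta_i),p_i\rangle\le\alpha_i-c_i-n\varepsilon .$$

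For $s\in S$, the second order condition in the directions $(s_0\xi,s_1\xi)$, together with $\nabla^2\Phi\le I$, gives

$$s_0^2\,\nabla^2w_0(\zeta_0)+s_1^2\,\nabla^2w_1(\zeta_1)+(s_0-s_1)^2I\ge0 .$$

Take the trace against $\Sigma_n+\varepsilon I$ and use $(s_0-s_1)^2\le s_0^2+s_1^2$. We obtain

$$c[s]\le\alpha[s]+\tau(s_0-s_1)^2\qquad\text{for all }s\in S. \tag{4.6}$$

In particular, $s=(1,0)$ and $s=(0,1)$ give $\alpha_i\ge c_i-\tau>-M$.

(iv) *Choice of the two points.* The definition of $\alpha_i$ can be rewritten as

$$\int_{\Omega_i}\big(\tilde h_i+\langle Pv_i,p_i\rangle-\alpha_i\mathbf 1_{B_i}\big)\,\kappa(\zeta_i-Py_i)\,d\pi_i=\lambda(M+\alpha_i)>0 .$$

Hence there is $\omega_i\in\Omega_i$ at which

$$\kappa(\zeta_i-Py_i)>0\qquad\text{and}\qquad\tilde h_i+\langle Pv_i,p_i\rangle>\alpha_i\mathbf 1_{B_i}. \tag{4.7}$$

All functions are now evaluated at these points. If $|y_i|>R$, the left-hand side of the second inequality is at most $-M$, whereas its right-hand side exceeds $-M$. Thus $|y_0|\le R$ and $|y_1|\le R$.

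By the first inequality in (4.7), $\zeta_1-\zeta_0$ is represented by a vector $P(y_1-y_0)+\xi$ with $|\xi|\le2\delta$. This vector has norm at most $4R$, so it equals $p_0$ by (4.5). Consequently, for $i=0,1$,

$$\langle Pv_i,p_i\rangle\le\langle v_i,y_{1-i}-y_i\rangle+2R\,|v_i-Pv_i|+2\delta|v_i| .$$

Combined with (4.7), this gives $a_i>\alpha_i\mathbf 1_{B_i}$. If $\omega_i$ belonged to $W_i$, we would have $a_i>0$, contrary to the assumption. So $\omega_i\in B_i$ and $a_i>\alpha_i$. Now (4.1) follows from (4.6). □

We are ready for the main theorem.

**THEOREM 4.2.** *Let $F$ be any multivalued operator on a convex set $C\subset X\times Y$, and let $\bar F$ be its marginal for a covariance of trace $\tau\in(0,\infty)$.*

(i) *If $m(F)>-1/\tau$, then*

$$m(\bar F)\ge\frac{m(F)}{1+\tau\,m(F)} .$$

*In particular, the marginal of a monotone operator is monotone.*

(ii) *If $m(F)\ge-1/\tau$, then $\bar F$ is pseudomonotone.*

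*Proof.* Let $\bar a$ be a pair of $\bar F$, arising from $x_i^*\in\bar F(x_i)$, $i=0,1$. Take the corresponding balanced systems and maps $u_i$, and put $h_i=\langle u_i,x_{1-i}-x_i\rangle$. Then $\int h_i\,d\pi_i=\bar a_i$, and the functions of Proposition 4.1 are

$$a_i=\big\langle(u_i,v_i),\ (x_{1-i},y_{1-i})-(x_i,y_i)\big\rangle .$$

By the definition of the normal cone, $a_i\le0$ when $\omega_i\in W_i$. On $B_0\times B_1$, the point $a$ is a pair of $F$.

(i) Let $k=m(F)$ and $l=k/(1+\tau k)$, so that $1/l=1/k+\tau$ when $k\ne0$. Take any $c_i<\bar a_i$. Proposition 4.1 provides $a\in Q_k$ satisfying (4.1). We apply Lemma 3.1.

(a) If $k>0$, then $c[s]\le(1/k+\tau)(s_0-s_1)^2$ for all $s\in S$.

(b) If $k=0$, the choice $s=(1,1)$ gives $c_0+c_1\le0$.

(c) If $-1/\tau<k<0$, then $c[s]\le(1/k+\tau)(s_0-s_1)^2$ for some $s\in S$, and $1/k+\tau<0$.

In each case $c\in Q_l$. Since $Q_l$ is closed, $\bar a\in Q_l$.

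(ii) Suppose that $\bar a_0>0$ and $\bar a_1\ge0$. We trade part of the first inequality for strictness in the second. Choose $R$ so that the set $D=B_1\cap\{|y_1|\le R\}$ has positive measure. For $\eta>0$, define

$$g=\tau+|h_0|+|v_0|(R+|y_0|),\qquad e_0=\min\big(g,\ \eta g^2/\tau^2\big),\qquad e_1=\eta\,\mathbf 1_D .$$

The function $g$ is integrable. By dominated convergence, we can fix $\eta$ so that $\int e_0\,d\pi_0<\bar a_0$.

Both $h_0-e_0$ and $h_1+e_1$ now have positive integrals. They satisfy the assumption of Proposition 4.1, because $e_0\ge0$ and $e_1$ vanishes on $W_1$. Apply that proposition to them with $c=0$. Keep the notation $a$ for the unperturbed pair of $F$ at the resulting point, and put $A_i=\tau+a_i$. By (4.1) and Lemma 3.1(iii),

$$A_0>e_0>0\qquad\text{and}\qquad(A_0-e_0)(A_1+e_1)>\tau^2 .$$

On the other hand, $a\in Q_{-1/\tau}$ and $A_0>0$ imply $A_1\le\tau^2/A_0$. Therefore

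$$e_1>\frac{\tau^2}{A_0-e_0}-\frac{\tau^2}{A_0}\ge\frac{\tau^2e_0}{A_0^2}>0 . \tag{4.8}$$

So $e_1=\eta$ and $|y_1|\le R$, whence $A_0\le g$. Then $e_0<g$, which forces $e_0=\eta g^2/\tau^2$. Now (4.8) gives $\eta>\eta g^2/A_0^2\ge\eta$, a contradiction. □

## 5. The Necessary Condition

In this section $X=\mathbb R^n$ with $n\ge1$, $Y=\mathbb R^d$, the set $C$ is nonempty, open and convex, and $F$ is singlevalued and continuous. For a convex body $K\subset C$, let $\bar F_K$ be the marginal of the restriction of $F$ to $K$, the normal cones being those of $K$. We consider $\bar F_K$ on the interior of the projection of $K$, where it has nonempty values by Proposition 3.3.

Borell's converse for densities [2] is obtained by testing on small homothetic sets. We do the same with thin cones, which by Example 2 have the effect of adjoining the factor $G_{-1/\tau}$ to $F$.

**PROPOSITION 5.1.** *For every pair $a$ of $F$ and every $\sigma>0$, the point*

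$$b(\sigma)=\big(a_0+\tau(1-\sigma),\ a_1+\tau(1-1/\sigma)\big)$$

*is a limit of pairs of operators $\bar F_K$.*

*Proof.* Let $a$ arise from the points $(x_0,y_0)$ and $(x_1,y_1)$. By continuity we may assume $x_0\ne x_1$. Choose affine maps $\ell:X\to Y$ and $r:X\to\mathbb R$ with $\ell(x_i)=y_i$, $r(x_0)=1$ and $r(x_1)=\sigma$. Let $D$ be a compact convex neighbourhood of $[x_0,x_1]$ on which $r>0$ and $(x,\ell(x))\in C$. For small $\varepsilon>0$,

$$K=\{(x,y):\ x\in D,\ |y-\ell(x)|\le\varepsilon r(x)\}$$

is a convex body contained in $C$.

Take $x_0^*\in\bar F_K(x_0)$, with its balanced system, and put

$$\Delta(y)=y_1-y_0+(\sigma-1)(y-y_0).$$

If $(x_0,y)\in K$, then $(x_0,y)+t\,(x_1-x_0,\Delta(y))\in K$ for all small $t$ of either sign. Hence

$$\langle u,x_1-x_0\rangle+\langle v,\Delta(y)\rangle=0\qquad\text{on }W .$$

By (3.5), $\int_\Omega\langle v,\Delta(y)\rangle\,d\pi=(\sigma-1)\tau$. It follows that

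$$\langle x_0^*,x_1-x_0\rangle=\int_B\big\langle F(x_0,y),(x_1-x_0,\Delta(y))\big\rangle\,d\pi+\tau(1-\sigma).$$

Since $|y-y_0|\le\varepsilon$ and $\pi(B)=1$, the right-hand side tends to $b_0(\sigma)$ as $\varepsilon\to0$. At $x_1$, the ratio of the two radii is $1/\sigma$, and the same computation gives the limit $b_1(\sigma)$. □

**THEOREM 5.2.** *Let $F$ be singlevalued and continuous on a nonempty open convex set $C\subset\mathbb R^n\times\mathbb R^d$, and let $K$ range over the convex bodies contained in $C$.*

(i) *The following conditions are equivalent:*

(a) *$m(F)\ge-1/\tau$;*

(b) *every $\bar F_K$ is pseudomonotone;*

(c) *every $\bar F_K$ is quasimonotone.*

(ii) *One has*

$$\inf_K m(\bar F_K)=\begin{cases}\dfrac{m(F)}{1+\tau\,m(F)}&\text{if }m(F)>-1/\tau,\\[8pt]-\infty&\text{otherwise.}\end{cases}$$

*Proof.* Restriction does not decrease the index. So Theorem 4.2 shows that (a) implies (b), and gives the inequality $\ge$ in (ii). Clearly (b) implies (c).

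For the reverse inequality in (ii), suppose that all the $\bar F_K$ are $l$-monotone, with $l\in\mathbb R$. It suffices to show that $F$ is $k$-monotone for some $k\in(-1/\tau,+\infty]$ with $k/(1+\tau k)=l$, since this expression increases with $k$. Let $a$ be a pair of $F$. By Proposition 5.1, $b(\sigma)\in Q_l$ for all $\sigma>0$.

If $l=0$, take $\sigma=1$.

If $l>0$, take $s_0,s_1>0$ and $\sigma=s_1/s_0$. Then $b(\sigma)[s]=a[s]+\tau(s_0-s_1)^2$, and therefore

$$a[s]\le(1/l-\tau)(s_0-s_1)^2 .$$

By continuity this holds on $S$. The pair $a=0$ shows that $1/l\ge\tau$. Hence every pair lies in $Q_k$, where $k\in(0,+\infty]$ is given by $1/k=1/l-\tau$.

If $l<0$, put $L=-1/l$, $M=L+\tau$ and $k=-1/M$. Suppose that $a\notin Q_k$. By (3.1), some $\sigma>0$ satisfies $M+a_0>M\sigma$ and $M+a_1>M/\sigma$. Then

$$L+b_0(\sigma)>L\sigma,\qquad L+b_1(\sigma)>L/\sigma . \tag{5.1}$$

By (3.1) again, $b(\sigma)\notin Q_l$, a contradiction. This proves (ii).

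Finally, suppose that (a) fails, so that some pair $a$ lies outside $Q_{-1/\tau}$. The last argument, with $M=\tau$, gives (5.1) with $L=0$. Both coordinates of $b(\sigma)$ are then positive. By Proposition 5.1 the same is true of a pair of some $\bar F_K$, and (c) fails. □

*Remark.* The marginals depend on the whole matrix $\Sigma$, as Example 3 shows. The theorem says that the infimum of their indices depends only on its trace.

## 6. Two Consequences

We first return to separable products. Their variables may now be tied together by arbitrary convex constraints, such as a budget constraint, and the eliminated directions need not respect the factors.

**COROLLARY 6.1.** *Let $F=(F_1,\dots,F_p)$ be a separable product as in Section 2, defined on a product $C$ of open convex sets. Write the ambient space in any way as $X\times Y$, with $X$, $Y$ and $\Sigma$ as in Section 3. Consider the conditions:*

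(a) *all the $F_i$ are monotone;*

(b) *exactly one $F_i$ is not monotone, and*

$$\frac1{m(F_1)}+\dots+\frac1{m(F_p)}+\operatorname{tr}\Sigma\le0 .$$

(i) *If* (a) *or* (b) *holds, the restriction of $F$ to any convex subset of $C$ has a pseudomonotone marginal.*

(ii) *Suppose that the spaces are finite-dimensional, $X\ne\{0\}$, and the $F_i$ are singlevalued and continuous. If $\bar F_K$ is quasimonotone for every convex body $K\subset C$, then* (a) *or* (b) *holds.*

*Proof.* Condition (a) is equivalent to $m(F)\ge0$. By the criterion recalled in Section 2 and formula (2.2), condition (b) is equivalent to $-1/\tau\le m(F)<0$. Apply Theorems 4.2 and 5.2. □

Proposition 4.1 also bounds from below the force needed to confine a Brownian motion. Write $\delta^*(v\,|\,K)=\sup_{y\in K}\langle v,y\rangle$. The sets below need not be convex, and the forces need not be monotone.

**COROLLARY 6.2.** *Let $K_0$ and $K_1$ be bounded subsets of $Y$. For any two balanced systems with $y_0\in K_0$ and $y_1\in K_1$,*

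$$\int_{\Omega_0}\delta^*(v_0\,|\,K_1)\,d\pi_0\ \cdot\ \int_{\Omega_1}\delta^*(v_1\,|\,K_0)\,d\pi_1\ \ge\ (\operatorname{tr}\Sigma)^2 . \tag{6.1}$$

*Proof.* Denote the two integrals by $I_0$ and $I_1$, and take

$$h_i=\langle v_i,y_i\rangle-\delta^*(v_i\,|\,K_{1-i}).$$

Then $a_i\le0$ everywhere, and $\int h_i\,d\pi_i=\tau-I_i$ by (3.5). Apply Proposition 4.1 and let $c_i$ increase to $\tau-I_i$. We obtain

$$I_0s_0^2+I_1s_1^2\ge2\tau s_0s_1\qquad\text{for all }s\in S,$$

which implies (6.1). □

In finite dimension, (6.1) is sharp for every $\Sigma$. Indeed, by (3.5), equality holds when $K_0=K_1$ is a convex body and the only force is normal reflection. For $\Sigma=I$ and uniform distributions on convex bodies with normal reflection, (6.1) becomes

$$V_1(K_0,K_1)\,V_1(K_1,K_0)\ge\operatorname{vol}(K_0)\operatorname{vol}(K_1),$$

where $V_1$ is the first mixed volume. This is the product form of Minkowski's first inequality.
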